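\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\eps{\varepsilon}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}

\title{Locating a service facility and a freeway of unrestricted length\\ in near-quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of placing a facility and a rapid transit line in the $L_1$ plane so that the total weighted travel time of $n$ clients is as small as possible. The line is a freeway, which clients may enter at any point, and its length and orientation are unrestricted. D\'iaz-B\'a\~nez, Korman, P\'erez-Lantero and Ventura proposed this model and later solved it in $O(n^3)$ time. We give an exact real-RAM algorithm with expected running time $O(n^2\log^2n)$ for all weights and all speeds. If the weights are equal and the speed is $v$, we reduce the expected time to $O(v\,n^{4/3+\eps})$ for every fixed $\eps>0$. We also give evidence that the exponent $2$ is the right one for general weights. An $O(n^{2-\delta})$-time algorithm, for any one rational speed $v>1$, would solve Max-$k$-SAT on $\nu$ variables in $O(2^{(1-\delta/3)\nu})$ time for every $k$. To our knowledge no such saving, independent of $k$, has been achieved.
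\end{abstract}

\textit{Keywords:} Geometric optimization; Facility location; Time distance; Levels in arrangements; Fine-grained complexity.

\section{Introduction}

Consider a town whose inhabitants, the clients, must all travel to a new facility. They walk at unit speed in the Manhattan metric. Together with the facility we may build one straight rapid transit line, along which they move at a speed $v>1$. Each client takes a quickest route, and we want the weighted sum of the travel times to be minimum.

Espejo and Rodr\'iguez-Ch\'ia~\cite{ER} introduced this question for a \emph{turnpike} of fixed length, which can be entered only at its endpoints. D\'iaz-B\'a\~nez, Korman, P\'erez-Lantero and Ventura~\cite{DKPV1} corrected their description of the optimal solutions and obtained an $O(n^3)$-time algorithm. They closed by asking what happens when the length is free, and when the line is a \emph{freeway}, which can be entered and left anywhere. In~\cite{DKPV2} they solved the problem for a freeway of free length, again in $O(n^3)$ time. We know of no later improvement, even for equal weights. Min-max objectives are treated in~\cite{Ahn,DKPV3}.

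We use the following notation. The set of the $n$ client points is $S$, and $w_p>0$ is the weight of $p\in S$. The coordinates of a point $u$ are $x(u)$ and $y(u)$. Given a facility $f$ and a freeway $h$, the travel time of $p$ is
$$d_h(p,f):=\min\Big\{\|p-f\|_1,\ \min_{q,q'\in h}\Big(\|p-q\|_1+\frac{\|q-q'\|_2}{v}+\|q'-f\|_1\Big)\Big\}.$$

\begin{quote}
{\bf The Freeway and Facility Location problem (FFL-problem)}~\cite{DKPV2}: The input consists of $S$, its weights, and a speed $v>1$. Find a point $f$ and a segment or line $h$ that minimize the \emph{cost} $\sum_{p\in S}w_p\,d_h(p,f)$.
\end{quote}

Let $G$ be the grid of the horizontal and vertical lines through the clients. The algorithm of~\cite{DKPV2} examines $O(n^2)$ one-parameter families of solutions defined by $G$, at linear cost each. We prove three results.
\begin{itemize}
\item The FFL-problem can be solved in $O(n^2\log^2n)$ expected time (Theorem~\ref{thm:weighted}). When the freeway turns about a client, one coordinate of the best facility moves monotonically. We follow only that coordinate, and we optimize over the other for many families at once.
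\item With equal weights, $O(v\,n^{4/3+\eps})$ expected time suffices (Theorem~\ref{thm:unweighted}). The best freeway of each slope turns out to be a halving line of the clients together with $n+1$ slowly moving auxiliary points.
\item With integer data of $O(\log n)$ bits and any fixed rational speed, time $O(n^{2-\delta})$ would give an exponential saving for Max-$k$-SAT that does not depend on $k$ (Theorem~\ref{thm:hard}).
\end{itemize}

The last result is a reduction, not an unconditional lower bound. The 3SUM and Strong Exponential Time hypotheses have recently been refuted (see the account in~\cite{BG}), and we use neither. Max-$k$-SAT on $\nu$ variables can now be solved in $O(2^{(1-\delta_k)\nu})$ time~\cite{ALPPW,Fis}, but the known savings $\delta_k>0$ depend on $k$. For $k=3$ the bound of~\cite{BG} is $O(2^{0.9601\nu})$, and an $O(n^{1.92})$-time algorithm for the FFL-problem would already improve it.

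Our algorithms always return an optimal solution. They run on a real RAM in which algebraic problems of constant size and degree take constant time. No general position is assumed.

\paragraph{Paper Organization} Section~\ref{sec:prop} describes the best solution of a given slope and how it changes with the slope. Section~\ref{sec:alg} contains the two algorithms and Section~\ref{sec:hard} the reduction. Section~\ref{sec:concl} lists open questions.

\section{Properties of an optimal solution}\label{sec:prop}

Let $u$ be a unit vector parallel to $h$, and consider the norm $\|z\|_u:=\min_{r\in\mathbb R}(\|z-ru\|_1+|r|/v)$. The triangle inequality gives $d_h(p,f)\ge\|p-f\|_u$, with equality if $h$ is a whole line through $f$. So, as in~\cite{DKPV2}, we take $h$ to be such a line. By solving four reflected copies of the instance we may assume that its slope $m$ lies in $[0,1]$. A \emph{solution} is then a pair $(f,m)$, and we write $\Phi(f,m)$ for its cost.

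The function $\Phi$ is continuous, and $\|z\|_2/v\le\|z\|_u\le\|z\|_1$. Hence an optimal solution exists. Enlarge the bounding box of $S$ on every side by more than $v$ times the $L_1$-diameter of $S$, and call the result $\B$. For every $m$, all minimizers of $\Phi(\cdot,m)$ lie in the interior of $\B$.

We represent the line $y=mx+b$ by the point $(m,b)$ of the \emph{dual plane}. The \emph{dual point} of a solution $(f,m)$ is $(m,\,y(f)-m\,x(f))$. The \emph{dual line} of a client $p$ is the graph of $b_p(m):=y(p)-m\,x(p)$. Put
$$X(x):=\sum_pw_p|x-x(p)|,\quad Y(y):=\sum_pw_p|y-y(p)|,\quad L(m,b):=\sum_pw_p|b-b_p(m)|.$$
Let $c=c(m):=\sqrt{1+m^2}/v$, and let $m_v\in(0,1)$ be the slope with $m_v+c(m_v)=1$. The next lemma recasts the description of quickest routes in~\cite{DKPV2}.

\begin{lemma}\label{lem:cost}
Let $f=(x,y)$ and $b=y-mx$. If $0\le m\le m_v$, then $\Phi(f,m)=cX(x)+L(m,b)$. If $m_v\le m\le1$, then
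\begin{equation}\label{eq:cost}
\Phi(f,m)=\lambda_1X(x)+\lambda_2Y(y)+\lambda_3L(m,b),
\end{equation}
where $\lambda_1=\frac{1-m+c}{2}$, $\lambda_2=\frac{m-1+c}{2m}$ and $\lambda_3=\frac{1+m-c}{2m}$.
\end{lemma}

\begin{proof}
If $p-f=(z_1,z_2)$, the travel time of $p$ is the minimum over $r$ of $|z_1-r|+|z_2-mr|+c|r|$. When $m+c\le1$ the minimum is attained at $r=z_1$. When $m+c\ge1$ the $\lambda_i$ are nonnegative, and the expression equals
$$\lambda_1\big(|z_1-r|+|r|\big)+m\lambda_2\big(|z_2/m-r|+|r|\big)+m\lambda_3\big(|z_1-r|+|z_2/m-r|\big).$$
The median of $0$, $z_1$ and $z_2/m$ minimizes all three brackets. The resulting value is $\lambda_1|z_1|+\lambda_2|z_2|+\lambda_3|z_2-mz_1|$.
\end{proof}

We call the slopes in $[0,m_v]$ \emph{flat}. For them $x(f)$ is simply a minimizer of $X$. In the rest of this section $m\in(m_v,1]$, so all $\lambda_i$ are positive. We have $\lambda_1+m\lambda_3=\lambda_2+\lambda_3=1$ and $0\le c'<1$. Thus $\lambda_1$ decreases, while
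$$\lambda_2'=\frac{1-c+mc'}{2m^2}=\frac1{2m^2}\Big(1-\frac1{v\sqrt{1+m^2}}\Big)>0.$$
Define
$$\sigma_1:=\frac{m\lambda_3}{\lambda_1},\qquad\sigma_2:=\frac{\lambda_3}{\lambda_2},\qquad\rho:=\frac{\sigma_2}{\sigma_1}=\frac{\lambda_1}{m\lambda_2}.$$
Then $\sigma_1$ is strictly increasing, $\sigma_2$ and $\rho$ are strictly decreasing, and $\sigma_1\le\sigma_1(1)<\sqrt2\,v$.

Replacing $L$ in~\eqref{eq:cost} by $\tau b$, for a real number $\tau$, separates the two coordinates:
$$\Psi_\tau(f,m):=\lambda_1\big(X(x)-\tau\sigma_1x\big)+\lambda_2\big(Y(y)+\tau\sigma_2y\big).$$
Call the slopes of the linear pieces of $X$ the \emph{$X$-slopes}, and define \emph{$Y$-slopes} likewise. Consider the minimizers of $X(x)-\xi x$ over the $x$-range of $\B$. They move to the right as $\xi$ grows. If $\xi$ is not an $X$-slope, the minimizer is unique and locally constant in $\xi$. If $\xi$ is an $X$-slope, the minimizers fill the interval between the two neighbouring values. The same holds for $Y$.

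Let $g(\tau,m)$ be the minimizer of $\Psi_\tau(\cdot,m)$ over $\B$ with the smallest coordinates. It can be found in $O(\log n)$ time once the clients are sorted, and it moves weakly right and down as $\tau$ grows.

Now fix $m$ and sort the clients by $b_p(m)$, breaking ties arbitrarily. For $j=0,\dots,n$, let $\tau_j$ be the weight of the first $j$ clients minus the weight of the others. Put $g_j:=g(\tau_j,m)$ and $\beta_j:=y(g_j)-m\,x(g_j)$, so that $\beta_n\le\dots\le\beta_0$. We call the $g_j$ \emph{phantoms}, by analogy with Moulin's median rules~\cite{Mou}.

\begin{lemma}\label{lem:median}
Merge the sorted lists $(b_p(m))$ and $(\beta_n,\dots,\beta_0)$. Let $b^*$ be the middle one of the $2n+1$ entries, and let $j$ be the number of clients that precede it. Then $\Phi(\cdot,m)$ has a minimizer $f$ on the line $y=mx+b^*$ such that either $f=g_j$, or $j<n$ and $x(g_j)\le x(f)\le x(g_{j+1})$.
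\end{lemma}

\begin{proof}
It is enough to find a subgradient $\tau$ of $L(m,\cdot)$ at $b^*$ and a suitable point $f$ of the line that minimizes $\Psi_\tau(\cdot,m)$ over $\B$. Indeed, $\Phi(\cdot,m)\ge\Psi_\tau(\cdot,m)+\lambda_3(L(m,b^*)-\tau b^*)$ then holds everywhere, with equality at $f$.

The phantom entries that precede the middle one are $\beta_n,\dots,\beta_{j+1}$. If the middle entry is a phantom, it is $\beta_j$, and we take $\tau=\tau_j$ and $f=g_j$.

Otherwise $\beta_{j+1}\le b^*\le\beta_j$, and every $\tau\in[\tau_j,\tau_{j+1}]$ is a subgradient. Let $\tau$ run through this interval and fill in the jumps of $g(\tau,m)$ by segments. This gives a monotone path from $g_j$ to $g_{j+1}$, each point of which minimizes one of these functions $\Psi_\tau$. The path meets the line, and we take $f$ to be a common point.
\end{proof}

A \emph{column} is a closed strip between consecutive vertical lines of $G$, or one of the two outer half-planes. \emph{Rows} are defined likewise, and a \emph{strip} is a row or a column. For $p\in S$, let $f_p(m)$ be the leftmost minimizer of $\Phi(\cdot,m)$ on the line of slope $m$ through $p$. We do not bound the number of cells of $G$ that $f_p(m)$ visits. We show instead that its motion is covered by few strips.

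\begin{lemma}\label{lem:rotate}
For each $p\in S$ we can compute, in $O(n\log^2n)$ time, $O(n)$ slopes that cut $(m_v,1)$ into open intervals, and for each interval a strip that contains $f_p(m)$ for all $m$ in it.
\end{lemma}

\begin{proof}
Let $X^+$ and $Y^+$ denote right derivatives, and let $o=(o_x,o_y)$ consist of the smallest minimizers of $X$ and $Y$. Thus $X^+(x)\ge0$ exactly when $x\ge o_x$, and similarly for $Y$. Write $f=f_p(m)$. By convexity, a point $(x,y)$ of the line is $f$ or lies to its right if and only if
\begin{equation}\label{eq:test}
\rho(m)X^+(x)+Y^+(y)\ge0.
\end{equation}

Hence $x(f)\le a$ is equivalent to
$$\rho(m)X^+(a)+Y^+\big(y(p)+m(a-x(p))\big)\ge0.$$
If $x(p)\le a<o_x$, both terms are nondecreasing in $m$. If $o_x\le a\le x(p)$, both are nonincreasing. In the same way, $y(f)\le a$ is equivalent to
$$X^+\big(x(p)+(a-y(p))/m\big)+Y^+(a)/\rho(m)\ge0.$$
Both terms are nonincreasing if $y(p)\le a<o_y$, and both are nondecreasing if $o_y\le a\le y(p)$.

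So for each line of $G$ in one of these four ranges, the comparison of $f$ with that line changes at most once. We find the slope of the change by a binary search over the perpendicular grid lines, followed by one equation of constant degree. We cut at all these slopes, and at the slope of the line $po$ if $p\neq o$.

Consider a resulting interval. The truth of $x(f)\le x(p)$ is constant on it, and so is the side of $o$ on which the freeway passes. Suppose that the freeway passes through or above $o$. Then~\eqref{eq:test} gives $x(f)\le o_x$ and $y(f)\ge o_y$. Therefore either $x(p)<x(f)\le o_x$ throughout the interval, or $o_y\le y(f)\le y(p)$ throughout. If the freeway passes below $o$, then $x(f)\ge o_x$ and $y(f)\le o_y$. Now either $y(p)<y(f)\le o_y$ throughout, or $o_x\le x(f)\le x(p)$ throughout.

In each of the four cases the constant comparisons confine $f$ to one strip. We identify it by computing $f_p(m)$ at one slope of the interval, which takes $O(\log^2n)$ time by binary search with~\eqref{eq:test}.
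\end{proof}

\section{The algorithms}\label{sec:alg}

A \emph{patch} is a pair $(\Delta,\Sigma)$, where $\Sigma$ is a strip and $\Delta\subseteq[m_v,1]\times\mathbb R$ is a closed segment or a closed, possibly unbounded, trapezoid on which $L$ is a known affine function. The patch \emph{contains} a solution $(f,m)$ if $f\in\Sigma$ and the dual point lies in $\Delta$. Both algorithms construct a short list of patches. A strip crosses up to $n$ lines of $G$, but the next lemma avoids paying for them separately in each patch. Its passage from decision to optimization is in the spirit of Chan~\cite{Chan}.

\begin{lemma}\label{lem:patch}
The best solution contained in $K=n^{O(1)}$ given patches can be found in $O(K\log^2n+n\log^5n)$ expected time.
\end{lemma}

\begin{proof}
We first decide whether a group of at most $n$ patches contains a solution of cost less than a given $T$. Consider the patches whose strip is a row; columns are symmetric. On such a patch $\pi$ the cost is $\lambda_1(m)X(x)+\psi_\pi(x,y,m)$, where $\psi_\pi$ is algebraic of constant degree. Consider the set
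$$\{(x,\zeta):\ \lambda_1(m)\,\zeta+\psi_\pi(x,y,m)<T\ \text{ for some solution }((x,y),m)\text{ in }\pi\}.$$
Since $\lambda_1\ge0$, it has the form $\{\zeta<\varphi_\pi(x)\}$ for a function $\varphi_\pi:\mathbb R\to[-\infty,\infty]$. This function is semialgebraic of constant complexity, and quantifier elimination yields it in constant time.

The answer is positive if and only if $X(x)<\max_\pi\varphi_\pi(x)$ for some $x$. The upper envelope of $O(n)$ algebraic arcs of constant degree has $O(n\log n)$ pieces and can be built in $O(n\log^2n)$ time~\cite{SA}. One scan compares it with $X$.

Next we optimize over one group. A single patch is optimized in $O(n)$ time, one cell of $G$ at a time. Order the group randomly. Repeatedly find the first patch that beats the current best value, by binary search over the prefixes of the order, and optimize it. A random order has $O(\log n)$ records in expectation, so this takes $O(n\log^4n)$ expected time.

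Finally, split the $K$ patches into $\lceil K/n\rceil$ groups and take them in random order. Test each group against the current best value, and optimize it only if the test succeeds. This happens $O(\log n)$ times in expectation.
\end{proof}

\subsection{Solving the weighted FFL-problem}

We merge coincident clients and build the vertical decomposition of the arrangement of the dual lines within $[m_v,1]\times\mathbb R$. It has $O(n^2)$ trapezoids. On a trapezoid $\Delta$ the function $L$ is affine, and we write $\tau_\Delta$ for its coefficient of $b$. We create three kinds of patches. The first two are as follows.
\begin{itemize}
\item[$(a)$] Let the top or bottom side of $\Delta$ lie on the dual line of $p$. For each interval of $p$ from Lemma~\ref{lem:rotate} that meets the $m$-range of $\Delta$, we pair $\Delta$ with the strip of that interval.
\item[$(b)$] We pair each $\Delta$ with a row that contains all points whose ordinate minimizes $Y$.
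\end{itemize}
On each side of a dual line, rule $(a)$ overlays two partitions of $[m_v,1]$. So there are $O(n^2)$ patches so far.

The \emph{events} are $m_v$, $1$, and the following slopes between them:
\begin{itemize}
\item[$(i)$] the abscissas of the vertices of the arrangement, and the slopes of Lemma~\ref{lem:rotate} for all $p$;
\item[$(ii)$] the solutions of $\rho(m)\xi+\eta=0$, for every nonzero $X$-slope $\xi$ and every $Y$-slope $\eta$;
\item[$(iii)$] for each patch $(\Delta,\Sigma)$ of kind $(a)$ with $\tau_\Delta\ne0$ and $\Sigma$ a column, the values of $m$ at which $\tau_\Delta\sigma_1(m)$ is the slope of $X$ on $\Sigma$ or on an adjacent column. If $\Sigma$ is a row, we use $-\tau_\Delta\sigma_2(m)$, $Y$ and rows instead.
\end{itemize}
By strict monotonicity there are $O(n^2)$ events. They cut $(m_v,1)$ into open \emph{elementary intervals}, which give the third kind of patch.
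\begin{itemize}
\item[$(c)$] For each elementary interval $I$, with midpoint $m_I$, we compute a minimizer $f_I$ of $\Phi(\cdot,m_I)$. At most two trapezoids contain the dual point of $(f_I,m_I)$. We pair each of them with a row and with a column that contain $f_I$.
\end{itemize}

\begin{lemma}\label{lem:cover}
If some optimal solution has its slope in an elementary interval, then one of the patches contains an optimal solution.
\end{lemma}

\begin{proof}
Let $(f^*,m^*)$ be optimal, with $m^*$ in the elementary interval $I$. If its freeway passes through a client $p$, then $(f_p(m^*),m^*)$ is optimal and lies in a patch of kind $(a)$.

Otherwise its dual point is interior to a trapezoid $\Delta$, whose $m$-range contains $I$. Put $\tau=\tau_\Delta$. Fixing the signs of the terms of $L$ as they are on $\Delta$, we obtain a function $e$ such that, for all $f$ and all $m\in I$,
\begin{equation}\label{eq:lower}
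\Phi(f,m)\ge\Psi_\tau(f,m)+e(m),\quad\text{with equality exactly when the dual point is in }\Delta.
\end{equation}
Thus $f^*$ is a local, hence global, minimizer of the convex function $\Psi_\tau(\cdot,m^*)$. If $\tau=0$, then $y(f^*)$ minimizes $Y$ and a patch of kind $(b)$ contains the solution. Assume $\tau\ne0$, and let
$$\K:=\{(f,m):\ m\in I,\ f\text{ minimizes }\Psi_\tau(\cdot,m)\text{ over }\B\}.$$

We claim that one coordinate of $f$ is constant on $\K$. If not, there are $m_1,m_2\in I$ such that $\xi=\tau\sigma_1(m_1)$ is an $X$-slope and $\eta=-\tau\sigma_2(m_2)$ is a $Y$-slope. Both $\sigma_2$ and $1/\sigma_1$ decrease, so $-\eta/\xi=\sigma_2(m_2)/\sigma_1(m_1)$ lies between $\rho(m_1)$ and $\rho(m_2)$. Then $I$ contains an event of type $(ii)$, a contradiction.

The other coordinate traces a monotone staircase as $m$ varies, so $\K$ is path-connected. We follow it from $(f^*,m^*)$ to a solution of slope $m_I$. There are two cases.

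\emph{Case 1: the dual point stays in $\Delta$.} We reach a solution $(f',m_I)\in\K$ with equality in~\eqref{eq:lower}. Hence
$$\Psi_\tau(f_I,m_I)+e(m_I)\le\Phi(f_I,m_I)\le\Phi(f',m_I)=\Psi_\tau(f',m_I)+e(m_I).$$
Since $f_I\in\B$, equality holds throughout. So $(f_I,m_I)$ belongs to $\K$ and has its dual point in $\Delta$. By the claim, $f_I$ and $f^*$ share a coordinate, and a patch of kind $(c)$ contains $(f^*,m^*)$.

\emph{Case 2: the dual point leaves $\Delta$.} We then reach a solution $(f',m')\in\K$ whose dual point lies on the top or bottom side of $\Delta$, say on the dual line of $p$. By~\eqref{eq:lower}, $f'$ minimizes $\Phi(\cdot,m')$. Therefore so does $f_p(m')$, which lies on the same freeway. It follows that $f_p(m')$ is interior to $\B$ and that $(f_p(m'),m')\in\K$.

Let $(\Delta,\Sigma)$ be the patch of kind $(a)$ given by the interval of $p$ that contains $I$. Then $f_p(m')\in\Sigma$. Suppose that $\Sigma$ is a column; rows are symmetric. The number $\tau\sigma_1(m')$ is a subgradient of $X$ at $x(f_p(m'))$. So it lies between the least and the greatest of the slopes of $X$ on $\Sigma$ and its neighbours. Because $I$ has no event of type $(iii)$, the function $\tau\sigma_1$ stays strictly between two consecutive $X$-slopes on $I$. Hence $x(f)$ is constant on $\K$, and $f^*\in\Sigma$.
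\end{proof}

\begin{theorem}\label{thm:weighted}
For arbitrary positive weights and any speed $v>1$, the FFL-problem can be solved in $O(n^2\log^2n)$ expected time.
\end{theorem}

\begin{proof}
For the flat slopes, we decompose the arrangement within $[0,m_v]\times\mathbb R$ into trapezoids. On each of them we minimize $c(m)\min X+L(m,b)$ in constant time.

For the other slopes, we construct the patches of kinds $(a)$ and $(b)$ and sort the events, in $O(n^2\log^2n)$ time. We then sweep the dual plane. We maintain the order of the dual lines, the trapezoids between them, and the prefix sums of $w_p$, $w_px(p)$ and $w_py(p)$ in that order. This takes $O(n^2\log n)$ time.

At any slope of the sweep, a given $\beta_j$ is available in $O(\log n)$ time. So we obtain the intercept $b^*$ of Lemma~\ref{lem:median} in $O(\log^2n)$ time. Within the same bound, \eqref{eq:test} gives the best facility on that line, and the prefix sums give its cost. We do this at every event greater than $m_v$, and at every midpoint $m_I$ to obtain the patches of kind $(c)$.

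Finally we apply Lemma~\ref{lem:patch} to the $O(n^2)$ patches. By Lemma~\ref{lem:cover}, the best solution seen is optimal.
\end{proof}

\subsection{Solving the unweighted FFL-problem}

Now let all weights be $1$; clients may coincide. The \emph{$\kappa$-th level} of a set of lines is the graph of their $\kappa$-th smallest value. We use two known facts about $s$ lines in general position. Any $t$ consecutive levels have $O(s^{4/3}t^{2/3})$ vertices in total (Dey~\cite{Dey}). One level can be computed in $O(s^{4/3}\log^2s)$ time, by the output-sensitive algorithm of Edelsbrunner and Welzl~\cite{EW}.

Here $\tau_j=2j-n$ does not depend on the order of the clients. So $b^*(m)$ is the median of $2n+1$ fixed functions $b_p(m)$ and $\beta_j(m)$. We break ties by a fixed order of these functions, in which $\beta_n,\dots,\beta_0$ appear in this sequence. The $\beta_j$ may have a quadratic number of linear pieces in total. However, over a short range of slopes the phantoms can be held still, at the price of a small error in rank.

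For an integer $1\le t\le n$, let $M_t$ be the set of slopes at which $\sigma_1$ or $\sigma_2$ equals an integer power of $1+t/n$ lying in $[\frac1{2n},2n]$. Then $|M_t|=O(\frac nt\log n)$.

\begin{lemma}\label{lem:freeze}
Let $I\subseteq(m_v,1)$ be an open interval disjoint from $M_t$. For all $m,m'\in I$ and $0\le j\le n-t$, the phantom $g_{j+t}(m')$ lies weakly to the right of and weakly below $g_j(m)$. If $t=1$, each phantom passes only $O(1)$ strips on $I$.
\end{lemma}

\begin{proof}
The $\tau_j$, the $X$-slopes and the $Y$-slopes are integers in $[-n,n]$. So no phantom changes if we replace $\sigma_i$ by the nearest number $\bar\sigma_i$ in $[\frac1{2n},2n]$. On $I$ each $\bar\sigma_i$ varies by a factor of at most $1+t/n$. Since $|\tau_j|\le n$,
$$\tau_j\bar\sigma_i(m)\le(\tau_j+t)\,\bar\sigma_i(m')\le\tau_{j+t}\,\bar\sigma_i(m')\qquad(i=1,2).$$
This proves the first statement. If $t=1$, then $\tau_j\bar\sigma_i$ varies monotonically by a factor of at most $1+1/n$, so it passes $O(1)$ integers of $[-n,n]$.
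\end{proof}

The next proof cuts a level of average size after every $t$ vertices, as in the simplified levels of~\cite{EW,Mat}.

\begin{lemma}\label{lem:level}
For every fixed $\eps>0$, the graph of $b^*$ over $(m_v,1)$ consists, apart from finitely many points, of $O(n^{4/3+\eps})$ segments on each of which the set of clients preceding the median is constant. The segments can be computed in $O(n^{4/3+\eps})$ expected time, each with the size of that set and the affine expression of $L$.
\end{lemma}

\begin{proof}
A \emph{subproblem} consists of an open interval $I$, a set $P$ of clients, a range $J$ of consecutive phantom indices, and a rank $\kappa$. We require that every function outside $P\cup J$ is known to precede the median throughout $I$, or to follow it throughout $I$, and that the median has rank $\kappa$ in $P\cup J$. We also store the contribution to $L$ of the clients outside $P$, which is affine, and how many of them precede the median.

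We start from the single subproblem with $I=(m_v,1)$ and all $2n+1$ functions, and we proceed in rounds. Let $r$ be a large constant. Suppose that at the start of a round all subproblems satisfy $|P|+|J|\le s$, where $s>r$. Put $t=\lceil s/r\rceil$ and cut their intervals at the points of $M_t$. Each resulting subproblem is refined as follows.

Pick $m'\in I$. Replace each $\beta_j$, $j\in J$, by the dual line of the fixed point $g_j(m')$, its \emph{frozen} copy. Together with the dual lines of $P$ this gives at most $s$ lines. We put them in general position by a symbolic perturbation that respects the tie-breaking order, and we ignore intervals of infinitesimal length. By Lemma~\ref{lem:freeze}, throughout $I$,
\begin{equation}\label{eq:interlace}
\text{frozen }j+t\text{ precedes true }j,\qquad\text{true }j+t\text{ precedes frozen }j.
\end{equation}

Choose integers $\kappa^-\in(\kappa-2t,\kappa-t]$ and $\kappa^+\in[\kappa+t,\kappa+2t)$ at random, and compute these two levels of the frozen arrangement. A level whose index is out of range is empty. By Dey's bound they have $O(s^{4/3}t^{-1/3})$ vertices in expectation. We repeat the choice until they have at most twice this bound. Then we cut $I$ after every $t$ of these vertices, which leaves $O(r^{4/3})$ subintervals.

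On a subinterval, call a line \emph{low} if its frozen rank is always less than $\kappa^-$, and \emph{high} if it is always greater than $\kappa^+$. At most $5t$ lines are neither. Indeed, fewer than $4t$ have a rank in $[\kappa^-,\kappa^+]$ at the start, and at most one more acquires such a rank at each vertex.

By~\eqref{eq:interlace}, the true rank of a client in $P\cup J$ exceeds its frozen rank by at most $t$. So every low client precedes the median, and we discard it. The low phantoms form a final part of $J$, and we discard all but the first $t$ of them. If $j$ is discarded, then $j-t$ is low. By~\eqref{eq:interlace}, every client that precedes true $j$ also precedes frozen $j-t$. Hence the true rank of $j$ is at most the frozen rank of $j-t$, which is less than $\kappa$. High lines are treated symmetrically. After updating $\kappa$ and the stored sums we have a valid subproblem with at most $7t\le14s/r$ functions.

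After $i$ rounds the size bound is $s_i=(2n+1)(14/r)^i$. The intervals of a round are disjoint, so the cuts at $M_t$ add only $|M_t|$ subproblems in total. The number $N_i$ of subproblems therefore satisfies
$$N_{i+1}\le Cr^{4/3}\big(N_i+O(r(r/14)^i\log n)\big)$$
for an absolute constant $C\ge1$. For fixed $r$ this gives $N_i=O((Cr^{4/3})^i\log n)$. A refinement takes $O(s_i^{4/3}\log^2n)$ expected time, so round $i$ takes $O((14^{4/3}C)^i\,n^{4/3}\log^3n)$. There are at most $\log(2n+1)/\log(r/14)$ rounds. For $r$ large enough, the total time and the final number of subproblems are $O(n^{4/3+\eps})$.

When $s\le r$, we cut once more, at $M_1$. By Lemma~\ref{lem:freeze} each subproblem now has $O(1)$ functions with $O(1)$ linear pieces each, and we solve it directly.
\end{proof}

\begin{theorem}\label{thm:unweighted}
For every fixed $\eps>0$, the FFL-problem with equal weights and speed $v>1$ can be solved in $O(v\,n^{4/3+\eps})$ expected time.
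\end{theorem}

\begin{proof}
For a flat slope, the best intercept lies on a median level of the $n$ dual lines. We compute this level and minimize the cost on each of its edges in constant time.

For the other slopes, take a segment $\Delta$ from Lemma~\ref{lem:level}, with $j$ clients preceding the median. By construction, the interior of its $m$-range avoids $M_1$. For each slope in that interior, Lemma~\ref{lem:median} gives a best facility that is $g_j$ or has its abscissa between those of $g_j$ and $g_{j+1}$. The $X$-slopes are integers and $(\tau_{j+1}-\tau_j)\sigma_1<3v$, so $O(v)$ columns separate these two phantoms. By Lemma~\ref{lem:freeze}, $O(v)$ consecutive columns contain the facility over the whole range. We pair the closure of $\Delta$ with each of them.

The resulting $O(\min\{v,n\}\,n^{4/3+\eps})$ patches contain a best solution for all but finitely many slopes in $[m_v,1]$. The patches are closed and $\min_f\Phi(f,m)$ is continuous, so they contain a best solution over $[m_v,1]$. Lemma~\ref{lem:patch} finds it, and a smaller $\eps$ absorbs the logarithms.
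\end{proof}

Since clients may coincide, integer weights of sum $W$ can be handled in $O(v\,W^{4/3+\eps})$ expected time.

\section{A barrier to subquadratic time}\label{sec:hard}

Fix a rational speed $v>1$ and integers $B\ge k\ge1$. A \emph{constraint system} has $2B$ variables with values in $\{0,\dots,D-1\}$, where $D\ge2$. It has $C$ constraints, each given by a table on at most $k$ variables. We want the least number of constraints violated by an assignment.

We encode this number in an FFL instance with $O(n)$ clients, where $n:=CD^{B+3k}$. In this section constants may depend on $v$, $B$ and $k$, and every construction takes $n\log^{O(1)}n$ time. The first step writes the number of violated constraints as a sum of functions of linear forms in two integers.

\begin{lemma}\label{lem:fourier}
We can compute integers $N=O(D^B)$ and $R=O(CD^{2k})$ and a function
$$H(s,t)=\sum_{r=1}^R\psi_r(a_rs+b_rt)$$
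with the following properties. The $a_r,b_r$ are positive integers that are $O(D^k)$ and at most $N$. The $\psi_r:\mathbb Z\to\mathbb Z$ satisfy $|\psi_r|\le10R$. The minimum $H^*$ of $H$ on $\{0,\dots,N\}^2$ differs by at most $R$ from $10R$ times the least number of violated constraints.
\end{lemma}

\begin{proof}
Take distinct primes $p_1,\dots,p_B\in[D,2^BD]$, and let $N$ be their product. A pair $(s,t)$ gives variable $i$ the value $(s\bmod p_i)\bmod D$, and variable $B+i$ the value $(t\bmod p_i)\bmod D$. By the Chinese remainder theorem every assignment arises in this way.

The indicator $\chi(s,t)$ that a given constraint is violated has a period $q=O(D^k)$ in both arguments, where $q$ divides $N$. Fourier inversion gives
$$\chi(s,t)=\sum_{a,b=1}^q\mathrm{Re}\big(\hat\chi(a,b)\,e^{2\pi\mathrm i(as+bt)/q}\big),\qquad|\hat\chi(a,b)|\le1.$$
Let $R$ be the number of terms over all constraints. Multiply each term by $10R$ and round its values to integers in $[-10R,10R]$, with error at most $1$.
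\end{proof}

The second step turns $H$ into a convex function minus the square of a \emph{single} variable, which will become the slope of the freeway. The construction zigzags across a family of parallel lines. That idea also underlies the zonotopes with large planar sections of Eppstein et al.\ (see~\cite{RWZ}). Put $\mathcal W_i:=\{(\mu,\beta):|\mu|+|\beta|\le i\}$.

\begin{lemma}\label{lem:parabola}
We can compute an integer $1\le U\le n^{O(1)}$ and a function
$$\Gamma(\mu,\beta)=\sum_{i=1}^{O(n)}\omega_i\,|\zeta_i-x_i\mu-\beta|+(\text{an affine function}),\qquad\omega_i>0,\quad1\le x_i\le3,$$
whose coefficients are rationals of $O(\log n)$ bits, such that the minimum of $\Gamma-\mu^2$ on $\mathcal W_2$ is $H^*/U$ and is attained in $\mathcal W_1$.
\end{lemma}

\begin{proof}
We first work with real $(s,t)$ in $\Omega=[0,N]^2$. Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. Extend each $\psi_r$ by linear interpolation, and let $Q$ interpolate $u^2$ linearly between the integers. Then $\psi_r+20RQ$ is convex, and $Q(u)-u^2\ge\langle u\rangle/2$. Put
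$$P(s,t):=\sum_{i=1}^N\big(\max\{0,\,t+N(s-i)\}-N\max\{0,\,s-i\}\big).$$
This is McCormick's convex envelope~\cite{McC} of $st$ on each strip $i\le s\le i+1$ of $\Omega$. If $u$ is the fractional part of $s$, then $st-P(s,t)=\min\{ut,(1-u)(N-t)\}$, which lies in $[0,N\langle s\rangle]$.

Write $20R\sum_r(a_rs+b_rt)^2=A_1s^2+2A_2st+A_3t^2$. Put $A=10N$, $K=80R^2N^2$ and $z=As+t$, and note that $0\le A_i\le K/2$. Define
\begin{align*}
\Gamma_0:={}&\sum_r(\psi_r+20RQ)(a_rs+b_rt)\\
&+(KA^2-A_1)Q(s)+2(KA-A_2)P(s,t)+(K-A_3)Q(t).
\end{align*}
At integer points $\Gamma_0-Kz^2=H$. At every point of $\Omega$,
$$\Gamma_0-Kz^2\ge H(s,t)+\Big(\frac{KA^2}4-2KAN\Big)\langle s\rangle+\frac K4\langle t\rangle\ge H(s,t)+\frac K4\big(\langle s\rangle+\langle t\rangle\big).$$
The extended $H$ has Lipschitz constant at most $20R^2N\le K/4$ in the $L_1$ norm. So the minimum of $\Gamma_0-Kz^2$ on $\Omega$ is $H^*$.

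On $\Omega$, the function $\Gamma_0$ is an affine function plus $O(RD^kN)=O(n)$ nonnegative multiples of terms $|as+bt-i|$. Here $(a,b)$ is one of $(a_r,b_r)$, $(1,0)$, $(0,1)$ and $(N,1)$. The only negative terms come from $P$, and the multiple of $Q(s)$ outweighs them because $KA^2-A_1>N(KA-A_2)$. We use this finite expression to extend $\Gamma_0$ to the whole plane.

Put $Z=33N^2$, $\mu=z/Z$ and $\beta=(t-2z)/Z$. In these coordinates $\Omega\subseteq\mathcal W_1$. Add to $\Gamma_0$ the function $K'(|s|+|s-N|+|t|+|t-N|-2N)$, where $K'=n^{O(1)}$ exceeds the Lipschitz constant of $\Gamma_0-Kz^2$, as a function of $(s,t)$, on $\mathcal W_2$. The added function is $2K'$ times the $L_1$-distance to $\Omega$. So the minimum over $\mathcal W_2$ is still $H^*$ and is attained in $\Omega$. Divide by $U=KZ^2$ to obtain $\Gamma$.

Finally,
$$as+bt=Z\Big(b-\frac aA\Big)\Big(\beta+\Big(2+\frac a{Ab-a}\Big)\mu\Big).$$
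For all our pairs $(a,b)$ we have $Ab\ne a$ and $|a/(Ab-a)|\le1$. So every term has the required form.
\end{proof}

The third step shows that the cost of turning the freeway supplies the term $-\mu^2$.

\begin{lemma}\label{lem:embed}
We can construct an FFL instance with speed $v$ and $O(n)$ clients, with integer coordinates and weights of $O(\log n)$ bits, such that $H^*$ can be computed from any approximation of its optimal cost with additive error at most $1$.
\end{lemma}

\begin{proof}
\emph{A slope with a concave cost.} For $m_0\in[m_v,1)$ put
$$\alpha(m):=\lambda_1(m)+m_0\lambda_2(m)=c(m)-(m-m_0)\lambda_2(m),\qquad\theta:=\frac{\lambda_2-c'}{\lambda_3}(m_0),$$
and $F(m):=\alpha(m)+\theta(m-m_0)\lambda_3(m)$. At $m=m_0$ we have $F=c$, $F'=0$ and
$$1+\theta=\frac{1-c'}{\lambda_3}>0,\qquad1-\theta=\frac{2m\lambda_2'}{\lambda_3}>0,\qquad F''=c''-2(1+\theta)\lambda_2'.$$
If $m_0=m_v$, then $\lambda_3=1$ and $2\lambda_2'=(1+c')/m$, so $F''=c''-(1-c'^2)/m$. This is negative, because $c''<1/(1+m^2)<1-c'^2$ and $m<1$. By continuity we can fix a rational $m_0\in(m_v,1)$ with $\gamma:=-F''(m_0)/2>0$.

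\emph{The instance.} Let $\eps=n^{-O(1)}$ be sufficiently small. The notation $O^*$ hides a factor polynomial in $n$ and independent of $\eps$. Write $[x,\zeta]$ for the point $(x,\,m_0x+\eps\zeta)$, and write a freeway as $y=(m_0+\eps\mu)x+\eps\beta$. Their vertical distance is $\eps|\zeta-x\mu-\beta|$.

The \emph{light} clients are the points $[x_i,\zeta_i]$, with weights $\eps\gamma\omega_i/\lambda_3(m_0)$, and the point $[-1,2]$, whose weight is the sum of these. Define $X_1$ and $L_1$ by the sums over the light clients
$$\eps X_1=\sum w\,|x|,\qquad\eps L_1(\mu,\beta)=\sum w\,|\zeta-x\mu-\beta|.$$
On $\mathcal W_2$ the difference $\lambda_3(m_0)L_1-\gamma\Gamma$ is affine. So there are a linear form $\ell(\mu,\beta)$ and a number $\gamma_0$, both independent of $\eps$, with
\begin{equation}\label{eq:ell}
\lambda_3(m_0)(L_1+\ell)+(X_1\alpha-\theta\lambda_2+\lambda_3)'(m_0)\,\mu=\gamma\Gamma+\gamma_0\quad\text{on }\mathcal W_2.
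\end{equation}

The \emph{heavy} clients are $[1,\mp1]$, with weights $\frac14\pm\frac d2$, and $[-1,\pm1]$, with weights $\frac14\pm\frac{d'}2$. We choose $d$ and $d'$ so that $(d+d')\mu+(d-d')\beta=\theta\mu+\eps\ell$ identically. Then $d$ and $d'$ equal $\theta/2+O^*(\eps)$. As $|\theta|<1$, the four weights exceed a positive constant $c_1$. Summing over the heavy clients,
$$\sum w\,|\zeta-x\mu-\beta|=1+\theta\mu+\eps\ell+E,$$
where $E=0$ on $\mathcal W_1$ and $E\ge c_1(|\mu|+|\beta|-1)$ outside it.

\emph{Its cost.} Half of the total weight has $x\ge1$ and $y\ge m_0/2$. The other half has $x=-1$ and $y\le-m_0/2$. So $X$ and $Y$ are both minimal on $[-1,1]\times[-m_0/2,m_0/2]$. Their values there are $1+\eps X_1$ and $m_0(1+\eps X_1)+\eps\bar\zeta$, where $\bar\zeta$ is the sum of $w\,\mathrm{sgn}(x)\zeta$ over all clients. Note that $\bar\zeta=-\theta+O^*(\eps)$. For $m=m_0+\eps\mu\in[m_v,1]$, equation~\eqref{eq:cost} now gives
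\begin{equation}\label{eq:expand}
\Phi\ge F(m)+\eps\,(X_1\alpha+\bar\zeta\lambda_2+\lambda_3)(m)+\eps^2\lambda_3(m)(L_1+\ell)+\eps\lambda_3(m)E.
\end{equation}
On $\mathcal W_2$ equality holds for $f=(0,\eps\beta)$. Let $\Phi_0$ be the sum of the first two terms at $m=m_0$. By Taylor expansion and~\eqref{eq:ell}, on $\mathcal W_2$ the right-hand side of~\eqref{eq:expand} equals
$$\Phi_0+\eps^2\big(\gamma_0+\gamma(\Gamma-\mu^2)\big)+\eps\lambda_3(m)E+O^*(\eps^3).$$
By Lemma~\ref{lem:parabola}, the best solution with $(\mu,\beta)\in\mathcal W_2$ therefore costs
\begin{equation}\label{eq:opt}
\Phi_0+\eps^2(\gamma_0+\gamma H^*/U)+O^*(\eps^3).
\end{equation}

\emph{All other freeways are worse.} Let $\eta>0$ be a small constant. Suppose first that $|m-m_0|\le\eta$ and $e:=|\mu|+|\beta|>2$. Then $F(m)\ge F(m_0)-O(\eta\eps e)$, $L_1\ge0$ and $E\ge c_1e/2$. So~\eqref{eq:expand} gives
$$\Phi\ge\Phi_0+\eps e\big(c_1\lambda_3(m)/2-O(\eta)-O^*(\eps)\big).$$
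For a suitable $\eta$ this exceeds~\eqref{eq:opt}.

Now let $u$ be any direction whose slope is not within $\eta$ of $m_0$. By the triangle inequality, the heavy clients alone cost at least $\|(1,m_0)\|_u-O(\eps)$. Since $v>1$, the inequality $\|z\|_u\ge\|z\|_2/v$ is strict unless $z$ is parallel to $u$. By compactness, $\|(1,m_0)\|_u$ exceeds $c(m_0)$ by a positive constant, whereas~\eqref{eq:opt} is $c(m_0)+O^*(\eps)$. So~\eqref{eq:opt} is the optimal cost.

\emph{Rounding.} Round all coordinates and weights to multiples of $\eps^4$. The weights stay positive, and the optimal cost changes by $O^*(\eps^4)$. Multiply the coordinates and weights by $\eps^{-4}$ to make them integers. An error of $1$ in the new cost is an error of $\eps^8$ in~\eqref{eq:opt}, so we recover the integer $H^*$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $v>1$ be rational and $0<\delta<1$. Suppose that the optimal cost of the FFL-problem with speed $v$, for $n$ clients with integer coordinates and weights of $O(\log n)$ bits, can be computed to within $\pm1$ in $O(n^{2-\delta})$ time. Then, for every fixed $k$ and every $\delta'<\delta/2$, Max-$k$-SAT on $\nu$ variables can be solved in $O(2^{(1-\delta')\nu})$ time.
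\end{theorem}

\begin{proof}
Split the Boolean variables into $2B$ blocks, and regard each block as one variable with $D=2^{\lceil\nu/(2B)\rceil}$ values. The $C=O(\nu^k)$ clauses form a constraint system. By Lemmas~\ref{lem:fourier} and~\ref{lem:embed} we find its least number of violated constraints in time
$$O\big((CD^{B+3k})^{2-\delta}\big)=2^{(1-\delta/2)(1+3k/B)\nu}\,\nu^{O(1)}.$$
It remains to take $B$ large enough.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Our results suggest that the weights decide how hard it is to locate a facility and a freeway. For a fixed speed, equal weights allow any exponent above $4/3$. The same bound for general weights would solve Max-$k$-SAT in $O(2^{(2/3+\eps)\nu})$ time for every $k$.

Several questions remain. We do not know whether the factor $v$ in Theorem~\ref{thm:unweighted} can be removed, or whether equal weights allow near-linear time. Our algorithms do not cover the turnpike of~\cite{DKPV1}, nor a freeway of prescribed length. Theorem~\ref{thm:hard} does apply to the latter, because a sufficiently long segment is as good as a line. A near-quadratic algorithm for that case would therefore meet the same barrier.

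\end{document}
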